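# The Sample Complexity of Planning with a Realizable State-Value Function under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with a local simulator when the only prior knowledge is a finite class $\mathcal V$ containing the optimal state-value function. Existing guarantees for general classes in this setting require an action gap and pushforward coverability. We remove both assumptions. With horizon $H$ and ordinary coverability $C_{\rm cov}$, we estimate the optimal value to accuracy $\varepsilon$ from $\tilde O(H^3C_{\rm cov}\log|\mathcal V|/\varepsilon^2)$ queries. An $\varepsilon$-optimal planner needs $H^2$ times as many queries per decision, and the factor $C_{\rm cov}/\varepsilon^2$ is optimal. These results also hold for zero-sum Markov games in which only the minimax value is realizable. The exponent changes if the deployed policy can look only a limited number of steps ahead: the optimal cost of training then scales as $\varepsilon^{-3}$.

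## 1 Introduction

Many decision-making systems combine a simulator with a function that scores states. Game-playing programs, for example, search forward from the current position and evaluate the positions they reach with a value network (Silver et al., 2018). A state-value function does not have to say which action is good, because the simulator can answer that question. This motivates a weak modelling assumption, called $V^*$-realizability: the learner knows a class $\mathcal V$ that contains the optimal state-value function.

We consider this assumption under local simulator access, where the learner may resample transitions from any state it has already seen. Realizability alone does not make the problem tractable (Weisz et al., 2022), so some structure is needed. We use coverability (Xie et al., 2023), which is small in block, low-rank and exogenous block Markov decision processes (MDPs).

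The closest work is that of Mhammedi, Foster and Rakhlin (2024). Their algorithm `SimGolf` works under coverability but requires a class $\mathcal Q$ containing the optimal *action*-value function. Its sample complexity is $\tilde O(\mathrm{poly}(H)\,C_{\rm cov}^2\log|\mathcal Q|/\varepsilon^4)$. Their algorithm `RVFS` uses state values, but needs the stronger condition of pushforward coverability. It also needs either an action gap or realizability of the value of every policy.

State values raise a specific difficulty. A hypothesis $Q$ gives its greedy action for free, whereas finding the greedy action of a hypothesis $V$ costs about $\varepsilon^{-2}$ simulated transitions. Optimistic exploration under coverability runs about $\varepsilon^{-2}$ greedy trajectories. With a state-value class, merely generating these trajectories would cost $\varepsilon^{-4}$.

**Open questions.** To our knowledge, the following questions have remained open. (i) What is the sample complexity under $V^*$-realizability and coverability alone, and is the rate $\varepsilon^{-2}$ attainable? (ii) Can the same rate be reached by training a value function once and then acting greedily with respect to it?

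**Contributions.** We determine the optimal exponent of $\varepsilon$ in both questions. Below, $A$ is the number of actions.

1. We estimate optimal values with $\tilde O(H^3C_{\rm cov}\log|\mathcal V|/\varepsilon^2)$ queries (Theorem 1). This gives an $\varepsilon$-optimal planner with $\tilde O(H^5C_{\rm cov}\log|\mathcal V|/\varepsilon^2)$ queries per decision, for MDPs and zero-sum Markov games (Theorem 2). Both tasks require $\Omega(C_{\rm cov}/\varepsilon^2)$ queries (Theorem 4).
2. We train a value function whose one-step lookahead policy is $\varepsilon$-optimal. The leading term of the cost is $\tilde O(H^4A\log|\mathcal V|/\varepsilon^3)$ (Theorem 3).
3. We prove that $\tilde\Omega(A\log|\mathcal V|/\varepsilon^3)$ training queries are necessary once the horizon is logarithmic in $A/\varepsilon$. The bound persists for any limited lookahead depth, provided the horizon is correspondingly longer (Theorem 5).

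**Planning with a simulator.** Sparse sampling needs no function class, but its cost is exponential in the horizon (Kearns et al., 2002). For linear $V^*$, `TensorPlan` needs no coverability and has cost $(dH/\varepsilon)^{O(A)}$ in dimension $d$ (Weisz et al., 2021). Like `TensorPlan` and `SimGolf`, we test the Bellman equation at a state by resampling its transitions. Resets combined with a policy class, in place of a value class, are studied by Krishnamurthy et al. (2025) and Li (2026).

**Coverability and games.** Without a simulator, `GOLF` (Jin et al., 2021) attains the rate $\varepsilon^{-2}$ under coverability when the action-value class is Bellman complete (Xie et al., 2023). We use the reachability formulation of coverability from the latter paper and a variant of its change-of-measure argument. For online zero-sum games, Jin et al. (2022) assume completeness and realizability of best-response values.

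**Locating and verifying a discrepancy.** Reducing a dispute between two claimed solutions to one checkable step is the principle of refereed games (Feige and Kilian, 1997) and debate protocols (Brown-Cohen et al., 2024). In bandit change point identification, Graf and Thuot (2026) spread their budget evenly over dyadic scales and certify each located jump with a separate test, on which correctness rests. Our verification step uses both devices. The first is also known as Levin's work investment strategy (see Berman et al., 2014). Our search is a sampled Doob transform, related to the splitting method of Aldous and Vazirani (1994).

**Outline.** Section 2 defines the model. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 a discussion. Complete proofs are in the appendices.

## 2 Problem formulation and notation

The countable state space is divided into layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$, the last of which is terminal. A random initial state can be modelled by one extra layer. There are $A\ge2$ actions.

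A *query* $(x,a)$ returns an independent draw of a reward in $[0,1]$, with mean $r(x,a)$, and a state of the next layer, with law $P(\cdot\mid x,a)$. Only states already seen may be queried. We write
$$P_aV(x)=\sum_zP(z\mid x,a)V(z),\qquad Q_V(x,a)=r(x,a)+P_aV(x).$$

The Bellman operator is $\mathcal BV(x)=\Phi_x(Q_V(x,\cdot))$, where the known maps $\Phi_x:\mathbb R^A\to\mathbb R$ satisfy
$$\Phi_x(q)-\Phi_x(q')\le\max_a\,(q_a-q'_a).\tag{1}$$
In particular, $\Phi_x$ is 1-Lipschitz in the supremum norm. In an MDP, $\Phi_x$ is the maximum. In a zero-sum game, an action is a pair of moves and $\Phi_x$ is the value of the matrix game. The log-sum-exp backup of regularized control also satisfies (1).

Let $V^*$ be the solution of $V^*=\mathcal BV^*$ that vanishes on the terminal layer, and let $Q^*=Q_{V^*}$.

**Assumption 1 (realizability).** The learner knows a finite class $\mathcal V$, with $|\mathcal V|\ge2$, of $[0,1]$-valued functions that vanish on the terminal layer, and $V^*\in\mathcal V$.

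Let $p(z\mid x)$ be the largest probability with which any policy reaches $z$ from $x$. Explicitly,
$$p(z\mid x)=\max_a\sum_{y}P(y\mid x,a)\,p(z\mid y)\tag{2}$$
if $z$ lies in a later layer than $x$, and $p(z\mid x)=\mathbf 1\{z=x\}$ otherwise. Define
$$\Gamma(x)=\sum_{z\notin\mathcal X_{H+1}}p(z\mid x),\qquad\Gamma=\Gamma(x_1).$$

The coverability coefficient of Mhammedi et al. (2024) is $C_{\rm cov}=\max_h\inf_\mu\sup_\pi\|d_h^\pi/\mu\|_\infty$, where $d_h^\pi$ is the state-action occupancy at layer $h$ and $\pi$ ranges over all policies. Since $\sup_\pi d_h^\pi(z,a)=p(z\mid x_1)$, it equals $A\max_h\sum_{z\in\mathcal X_h}p(z\mid x_1)$. Together with (2), this gives
$$A\Gamma\le HC_{\rm cov},\qquad P_a\Gamma(x)\le\Gamma(x).\tag{3}$$
Thus the state $x_h$ visited at layer $h$ satisfies $\mathbb E\,\Gamma(x_h)\le\Gamma$, however the actions are chosen.

Assumption 1 says nothing about which action is optimal at a new state, so a deployed policy must be allowed to query the simulator.

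**Definition 1 (depth and budget).** A policy has *budget* $m$ if it makes at most $m$ queries before each decision. It has *depth* $k$ if, when acting in layer $h$, it queries only states in layers below $h+k$. It is *$\varepsilon$-optimal* if its expected return is at least $V^*(x_1)-\varepsilon$, against every opponent in the case of a game.

In an MDP, the *lookahead policy* $\pi_{V,m}$ draws $m$ transitions $(r,z)$ for each action and maximizes the average of $r+V(z)$. It has depth 1.

Throughout, $\varepsilon\in(0,1]$, and $c,c_0$ are numerical constants. The notation $\tilde O$ hides logarithms of $A$, $H$, $\Gamma$, $1/\varepsilon$ and $\log|\mathcal V|$. None of our algorithms needs to know $\Gamma$.

## 3 Algorithmic method and guarantees

### 3.1 Tracing a disagreement

Suppose that $V$ predicts a higher value than $V'$ for some action. Both functions vanish on the terminal layer, so their difference must disappear along the way. If it decreases in expectation at a state under *every* action, then by (1) one of the two functions violates the Bellman equation there. The routine `Trace` finds such a state without using rewards.

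**Procedure.** Put $\eta=\varepsilon/(16H)$ and $\phi(w)=w+w^2$. For $z\in\mathcal X_h$, let
$$W(z)=\big(V(z)-V'(z)-4\eta(H+1-h)\big)_+,\qquad U(z)=\phi(W(z))\in[0,2].$$

**Algorithm 1:** `Trace`$(x,a,V,V',\varepsilon,\ell)$

Set $b=\lceil6\ell/\eta\rceil$ and repeat the following steps.

1. *Move.* Query $(x,a)$ up to $b$ times, accepting each returned state $z$ with probability $U(z)/2$. Replace $x$ by the first accepted state. If there is none, abort.
2. *Measure.* For each action $a'$, draw $b$ independent pairs $(z,z')$ of successors of $(x,a')$. Let $L_{a'}$ be the average of $\phi\big((W(z)+W(z'))/2\big)$. Replace $a$ by a maximizer of $L_{a'}$, and set $L=(L_a-2\eta)_+$ and $g=(U(x)-L)_+$.
3. *Stop.* With probability $g/U(x)$, return $(x,\Delta)$, where $\Delta$ is the largest power of two not exceeding $(g+3\eta)/6$.

Accepted states have $U>0$. In layer $H$ we have $L=0$, so the routine stops there at the latest. The returned scale belongs to the set $\mathcal D$ of powers of two in $(\eta/4,1/4]$.

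**Lemma 1.** *Let $\ell\ge1$. `Trace` makes at most $336AH^2\ell/\varepsilon$ queries. If $P_a(V-V')(x)\ge\varepsilon/2$, there is an event $G$ of probability at least $1-3AHe^{-\ell}$ with the following properties.*

1. *On $G$, the routine returns a pair $(z,\Delta)$ such that $|f-\mathcal Bf|(z)\ge\Delta$ for some $f\in\{V,V'\}$.*
2. *For every $z$ and $\Delta$,*
$$\mathbb P\big(G\text{ holds and the output is }(z,\Delta)\big)\le\frac{48\Delta}{\varepsilon}\,p(z\mid x).$$

**Guarantees and scaling.** The cost is of order $1/\varepsilon$ because the routine estimates only the mean of a nonnegative disagreement, and the convexity of $\phi$ absorbs the variance of that estimate. The second property says that the output is spread out relative to $p(\cdot\mid x)$. Successive traces must therefore overlap, which is why a test aimed at one hypothesis also removes others.

### 3.2 Main algorithm and guarantees

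`Estimate` maintains a set of surviving hypotheses, initially $\mathcal V$, and stops when they agree on every action value at the input state.

**Algorithm 2:** `Estimate`$(x,\varepsilon,\delta)$

Draw $\lceil128\varepsilon^{-2}\log(8A|\mathcal V|/\delta)\rceil$ transitions $(r,z)$ for each action $a$ at $x$. Let $\hat Q_V(a)$ be the average of $r+V(z)$. For $t=1,2,\dots$, set $\ell_t=\log(16AHt^2/\delta)$ and perform three steps.

**(i) Detection.** Look for an action $a$ and survivors $V,V'$ with $\hat Q_V(a)-\hat Q_{V'}(a)>3\varepsilon/4$. If there are none, return $\hat Q=\hat Q_V$ for any survivor $V$, or return zero if no hypothesis survives.

**(ii) Localization.** Run `Trace`$(x,a,V,V',\varepsilon,\ell_t)$ to obtain $(z,\Delta)$. If it aborts, go to the next round.

**(iii) Verification.** With probability $\kappa_\Delta=\min(1,\Delta^2/\eta)$, draw $\lceil32\ell_t/\Delta^2\rceil$ fresh transitions for each action at $z$. For every survivor $f$, let $\hat{\mathcal B}f(z)$ be $\Phi_z$ applied to the resulting empirical action values. Remove $f$ if $|f(z)-\hat{\mathcal B}f(z)|>\Delta/2$.

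**Theorem 1 (estimation).** *Let $\delta\le1/2$, let $x$ be a nonterminal state, and put*
$$\Psi=\frac{AH^2\,\Gamma(x)\log(4|\mathcal V|/\delta)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, `Estimate` makes at most $c_0\Psi\log(\Psi/\delta)$ queries and returns $\hat Q$ with $\max_a|\hat Q(a)-Q^*(x,a)|\le\varepsilon$. In particular, $|\Phi_x(\hat Q)-V^*(x)|\le\varepsilon$.*

**Remark 1.** The proof needs only a function in $\mathcal V$ within $\varepsilon/(512H)$ of $V^*$ in the supremum norm. Theorem 1 therefore extends to infinite classes through covering numbers.

**Sketch of proof.** Verification keeps $V^*$ with high probability, which gives correctness. A surviving hypothesis cannot have a large residual where earlier tests were likely to occur. By Lemma 1, this is compatible with only $O(\Gamma(x)\log(|\mathcal V|/\delta)/\varepsilon)$ rounds. The probabilities $\kappa_\Delta$ put the same cap on the expected cost of verification at every scale, so each round costs $\tilde O(AH^2/\varepsilon)$ on average.

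**From estimation to planning.** Given a budget $n\ge2$ and the current state $x$, the planner runs `Estimate`$(x,2^{-j},n^{-2})$ for $j=0,1,\dots$ until the budget is spent. It keeps the last completed output $\hat Q$, or zero if there is none. In an MDP it plays a maximizer of $\hat Q$. In a game it samples its move from a maximin strategy of $\hat Q$. It needs no training and keeps no memory between decisions.

**Theorem 2 (planning).** *In an MDP, or in a zero-sum game against any opponent, the planner's expected return is at least*
$$V^*(x_1)-cH^2\sqrt{\frac{A\Gamma\log(n|\mathcal V|)\log n}{n}}.$$
*It is therefore $\varepsilon$-optimal with budget $n=\tilde O(H^5C_{\rm cov}\log|\mathcal V|/\varepsilon^2)$.*

### 3.3 Training a value function for one-step lookahead

The planner may search to the end of the horizon at every decision. For MDPs, this search can be moved into a training phase. We use `Estimate` to label states for the halving algorithm (Littlestone, 1988), collecting the states under the learner's own policy as in Ross et al. (2011).

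Set
$$J=\lfloor\log_2|\mathcal V|\rfloor+1,\qquad m=\Big\lceil\frac{32H^2\log(2A)}{\varepsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{16H\log(12J)}{\varepsilon}\Big\rceil.$$
Let $\mathcal D'$ be the set of powers of two in $(\varepsilon/(16H),1]$, and let $\delta=1/(12JNHA|\mathcal D'|)$.

**Algorithm 3:** `Train`$(\varepsilon)$

Start with $\mathcal F=\mathcal V$ and run at most $J$ epochs of the following form.

1. Let $\hat V$ be a pointwise median of $\mathcal F$. Simulate $N$ episodes of $\pi_{\hat V,m}$.
2. For every visited state and every action, draw one fresh successor $z$. If $z$ is nonterminal, create a *check* $(z,\Delta)$ with probability $\Delta$, independently for each $\Delta\in\mathcal D'$.
3. For each check, obtain an estimate $v$ of $V^*(z)$ from `Estimate`$(z,\Delta/4,\delta)$, run with the full class $\mathcal V$. The check fails if $|\hat V(z)-v|>\Delta/2$.
4. If no check fails, return $\pi_{\hat V,m}$. Otherwise, choose a failed check and remove from $\mathcal F$ every $f$ with $|f(z)-v|>\Delta/4$.

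**Theorem 3 (training).** *In an MDP, with probability at least $3/4$, `Train` returns an $\varepsilon$-optimal policy of depth 1 after*
$$\tilde O\left(\frac{H^4A\log|\mathcal V|}{\varepsilon^3}+\frac{H^5A^2\,\Gamma\log^2|\mathcal V|}{\varepsilon^2}\right)$$
*queries.*

## 4 Lower bounds

Both lower bounds use MDPs whose total reward lies in $[0,1]$. The first is a standard many-armed construction.

**Theorem 4.** *Let $d\ge0$ be an integer, $H\ge d+2$ and $\varepsilon\le1/32$. There is a family of MDPs with $C_{\rm cov}\le2A^{d+1}$, realized by a class of size $A^d+1$, on which each of the following requires $n\ge A^{d+1}/(384\varepsilon^2)$:*

1. *estimating $V^*(x_1)$ within $\varepsilon$ from at most $n$ queries, with probability $3/4$;*
2. *planning $\varepsilon$-optimally with budget $n$ and no training.*

The second shows that the exponent in Theorem 3 cannot be improved.

**Theorem 5.** *Let $S,k,m\ge1$ be integers and put $D=\lceil5\log(A/\varepsilon)\rceil$. Suppose that $D\varepsilon\le1/80$ and $H\ge D+2k+2$. There is a family of MDPs with $C_{\rm cov}\le2A$, realized by a class of size $2^S$, with the following property. Suppose that on every member, with probability at least $3/4$, a learner makes at most $n$ training queries and returns an $\varepsilon$-optimal policy of depth $k$ and budget $m$. Then*
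$$n\ge\frac{c\,AS}{D^2\varepsilon^3}.$$

*Sketch of proof.* Each episode starts in a corridor where one action at each state earns slightly more than the others. A good policy must usually take these actions. On a hidden fraction of episodes, of order $\varepsilon$, doing so leads to a decision whose outcome lies beyond the lookahead depth. Under optimal play this decision changes no values, so the class does not reveal which episodes lead to it. Training must therefore cross the corridor correctly about $S/\varepsilon$ times, and each crossing costs about $A/\varepsilon^2$ queries. ∎

## 5 Discussion

**Comparison with Mhammedi et al. (2024).** Relative to `RVFS`, our guarantees need neither a gap nor pushforward coverability. A class containing $Q^*$ yields a class of at most the same size containing $V^*$, so our results also apply under the assumptions of `SimGolf`. For estimation and planning they replace $C_{\rm cov}^2/\varepsilon^4$ by $C_{\rm cov}/\varepsilon^2$. Those algorithms retain other advantages: `SimGolf` returns a policy that needs no simulator, and `RVFS` is designed for computational efficiency.

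**Optimality.** The exponent of $1/\varepsilon$ is 2 for estimation and planning, and 3 for training a policy of limited depth. Take $k=1$ and $H=D+4$ in Theorem 5. For $\varepsilon\le1/(AS)$, Theorems 3 and 5 give a training cost of $\tilde\Theta(AS/\varepsilon^3)$. On the same instances, the planner uses $\tilde O(AS/\varepsilon^2)$ queries over a whole episode. Up to logarithms and the factor $S$, this is what the trained lookahead policy spends anyway.

**Limitations.** We do not claim that the powers of $H$ are tight, and we do not prove that the factor $\log|\mathcal V|$ in Theorems 1 and 2 is necessary. The algorithms enumerate $\mathcal V$. Finally, `Trace` may take actions that no hypothesis regards as greedy, so our analysis needs coverability over all policies.

## References

- D. Aldous and U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.
- P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. STOC, 2014.
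- J. Brown-Cohen, G. Irving and G. Piliouras. Scalable AI safety via doubly-efficient debate. ICML, 2024.
- U. Feige and J. Kilian. Making games short. STOC, 1997.
- M. Graf and V. Thuot. The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252, 2026.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- C. Jin, Q. Liu and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
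- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024. arXiv:2404.15417.
- S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- D. Silver et al. A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. Science, 2018.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.
- G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
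- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023. arXiv:2210.04157.

## A Proofs of upper bounds

We use Hoeffding's inequality in the following form. An average of $n$ i.i.d. variables in $[0,2]$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/2}$.

### A.1 Proof of Lemma 1

There are at most $H$ iterations, each with at most $(2A+1)b\le21A\ell/\eta$ queries. This gives the cost bound.

**Construction of a good event.** Fix a state $y$ and an action $a'$. Let $\mu$ and $\sigma^2$ be the mean and variance of $W$ at a successor. For two independent successors $z,z'$, the variable $Y=\phi((W(z)+W(z'))/2)$ lies in $[0,2]$. Since $\phi$ is quadratic and 3-Lipschitz on $[0,1]$,
$$\mathbb EY=\phi(\mu)+\frac{\sigma^2}2,\qquad P_{a'}U(y)=\phi(\mu)+\sigma^2,\qquad\operatorname{Var}Y\le\frac{9\sigma^2}2.$$
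By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|L_{a'}-\mathbb EY|\le\sqrt{\frac{9\sigma^2\ell}{b}}+\frac{4\ell}{3b}\le\frac{\sigma^2}2+\frac{6\ell}b.$$
This implies
$$\phi(P_{a'}W(y))-\eta\le L_{a'}\le P_{a'}U(y)+\eta.\tag{4}$$

Let $G$ be the event that every measurement satisfies (4) and the routine does not abort. At the first move, $U\ge W\ge V-V'-\varepsilon/4$ gives
$$P_aU(x)\ge\varepsilon/4\ge\eta.\tag{5}$$
A later move from $y$ occurs only if $L>0$. In that case (4) gives
$$P_aU(y)\ge L+\eta.\tag{6}$$
So, as long as the measurements satisfy (4), each move aborts with probability at most $(1-\eta/2)^b\le e^{-\ell}$. A union bound yields $\mathbb P(G^c)\le H(2A+1)e^{-\ell}\le3AHe^{-\ell}$.

**The residual at the output.** Suppose that $G$ holds and the routine stops at $z$. Put $w=W(z)>0$ and $\bar w=\max_aP_aW(z)$. By (4), $L\ge\phi(\bar w)-3\eta$. Stopping requires $g>0$, so
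$$g=U(z)-L\le(w-\bar w)(1+w+\bar w)+3\eta.$$
Since $1+w+\bar w\in[1,3]$, we obtain $w-\bar w\ge g/3-3\eta$.

The offset in the definition of $W$ decreases by $4\eta$ per layer. Using (1),
$$\begin{aligned}(V-\mathcal BV)(z)-(V'-\mathcal BV')(z)&\ge(V-V')(z)-\max_aP_a(V-V')(z)\\&\ge w-\bar w+4\eta\ \ge\ g/3+\eta\ \ge\ 2\Delta.\end{aligned}$$
This proves the first property.

**The law of the output.** Fix $(z,\Delta)$. For a state $y$ with $U(y)>0$, let $F(y)$ be the probability that a run which has just arrived at $y$ satisfies (4) from then on and returns $(z,\Delta)$. We show by backward induction that
$$U(y)F(y)\le12\Delta\,p(z\mid y).\tag{7}$$

For $y=z$, this holds because the scale $\Delta$ is returned only when $g<12\Delta$. For any other $y$ in the same or a later layer, $F(y)=0$.

Now let $y$ lie in an earlier layer, and condition on measurements at $y$ that satisfy (4). If $L=0$, the run stops at $y$. Otherwise, by (6), it continues with probability $\min(1,L/U(y))\le P_aU(y)/U(y)$. It then moves to $y'$ with probability at most $P(y'\mid y,a)U(y')/P_aU(y)$. Therefore
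$$U(y)F(y)\le\max_a\sum_{y':U(y')>0}P(y'\mid y,a)U(y')F(y'),$$
and (7) follows from the induction hypothesis and (2).

Applying the same bound to the first move, the probability in the second property is at most $12\Delta\,p(z\mid x)/P_aU(x)$. Inequality (5) concludes the proof. ∎

### A.2 Proof of Theorem 1

Put $\beta=\log(4|\mathcal V|/\delta)\ge1$. As in Remark 1, let $f^*\in\mathcal V$ be within $\varepsilon/(512H)$ of $V^*$. We use four events, each of probability at least $1-\delta/4$.

**Correctness.** The first event is that $|\hat Q_V(a)-Q_V(x,a)|\le\varepsilon/8$ for all $V$ and $a$. Its probability follows from Hoeffding's inequality. On this event, every call to `Trace` satisfies the hypothesis of Lemma 1.

For a fixed $f$, a verification in round $t$ satisfies
$$|\hat{\mathcal B}f(z)-\mathcal Bf(z)|\le\Delta/4\tag{8}$$
except with conditional probability $2Ae^{-\ell_t}\le\delta/(8t^2)$. The second event is that (8) always holds for $f^*$. Since $|f^*-\mathcal Bf^*|\le\eta/16<\Delta/4$, the function $f^*$ is then never removed. Any output thus has error at most
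$$3\varepsilon/4+\varepsilon/8+\varepsilon/512\le\varepsilon.$$

**Surviving hypotheses.** Let $\alpha_t(f)$ be the probability that round $t$ removes $f$, given the history before that round. Because $(1-\alpha)e^\alpha\le1$, the process
$$\mathbf 1\{f\text{ survives round }t\}\exp\Big(\sum_{s\le t}\alpha_s(f)\Big)$$
is a nonnegative supermartingale. Ville's inequality and a union bound give the third event: for every $t$ and every $f$ alive at the start of round $t$,
$$\sum_{s<t}\alpha_s(f)\le\beta.\tag{9}$$

**Number of rounds.** Work on the first and third events, and suppose that `Trace` is called in rounds $1,\dots,T$. Let $\nu_{t,\Delta}(z)$ be the conditional probability, given the earlier history, that the $t$-th call satisfies $G$ and returns $(z,\Delta)$. Write $|\nu|$ for the total mass of a measure, and put
$$E_{f,\Delta}=\{z:|f-\mathcal Bf|(z)\ge\Delta\}.$$
If $V_t,V'_t$ is the pair chosen in round $t$, Lemma 1 shows that $\nu_{t,\Delta}$ is supported on $E_{V_t,\Delta}\cup E_{V'_t,\Delta}$, and that
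$$\nu_{t,\Delta}(z)\le\frac{48\Delta}\varepsilon\,p(z\mid x),\qquad\sum_{\Delta\in\mathcal D}|\nu_{t,\Delta}|\ge\frac12.$$

By (8), a verification at scale $\Delta$ at a state of $E_{f,\Delta}$ removes a survivor $f$ with probability at least $1/2$. Hence $\alpha_s(f)\ge\frac12\kappa_\Delta\nu_{s,\Delta}(E_{f,\Delta})$ while $f$ is alive. Applying (9) to $V_t$ and $V'_t$ gives
$$\sum_{s<t}\nu_{s,\Delta}(\operatorname{supp}\nu_{t,\Delta})\le\frac{4\beta}{\kappa_\Delta}.$$
Expanding the square, and summing only over states with $p(z\mid x)>0$, we get
$$\sum_z\frac{\big(\sum_{t\le T}\nu_{t,\Delta}(z)\big)^2}{p(z\mid x)}\le\frac{48\Delta}\varepsilon\,T\Big(1+\frac{8\beta}{\kappa_\Delta}\Big)\le\frac{432\,T\beta}{\varepsilon}\cdot\frac{\Delta}{\kappa_\Delta}.$$
The Cauchy–Schwarz inequality now yields
$$\frac T2\le\sum_{\Delta\in\mathcal D}\sum_{t\le T}|\nu_{t,\Delta}|\le\sqrt{\frac{432\,\Gamma(x)T\beta}{\varepsilon}}\ \sum_{\Delta\in\mathcal D}\sqrt{\frac{\Delta}{\kappa_\Delta}}.$$
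The last sum is at most $\sum_\Delta(\sqrt\Delta+\sqrt{\eta/\Delta})\le(1/2+2)/(1-2^{-1/2})<9$. Therefore
$$T\le T_0:=\lceil1.4\cdot10^5\,\Gamma(x)\beta/\varepsilon\rceil.$$

**Bound on the budget.** Put $\ell=\ell_{T_0}=O(\log(\Psi/\delta))$. The initial samples and the traces cost $O(\Psi\ell)$ in total.

Let $X_t$ be the cost of verification in round $t\le T_0$, or zero if none occurs. It is at most $B=528A\ell/\eta^2$, and its conditional mean is at most $33A\ell/\eta$. Since $e^u\le1+2u$ on $[0,1]$, Markov's inequality applied to $\exp(\sum_tX_t/B)$ gives the fourth event:
$$\sum_{t\le T_0}X_t\le\frac{66\,T_0A\ell}{\eta}+B\log\frac4\delta=O(\Psi\ell).$$
Here we used $\Gamma(x)\ge1$. A union bound over the four events completes the proof. ∎

### A.3 Proof of Theorem 2

**Error at one state.** Take $c_0\ge1$, and put
$$\beta=\log(4n^2|\mathcal V|),\qquad u(x)=\sqrt{\frac{4c_0AH^2\,\Gamma(x)\beta\log n}{n}}.$$
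At most $n$ calls can be completed within the budget. With probability at least $1-1/n$, the first $n$ calls, if run to completion, all satisfy Theorem 1. Work on this event.

If $u(x)\le1$, choose $j$ with $u(x)\le2^{-j}<2u(x)$. For $i\le j$, the parameter $\Psi_i=4^iAH^2\Gamma(x)\beta$ of call $i$ is at most $n/(4c_0\log n)\le n$. Calls $0,\dots,j$ therefore cost at most
$$3c_0\log n\sum_{i\le j}\Psi_i\le4c_0\Psi_j\log n\le n.$$
Call $j$ is thus completed, and the error $e=\max_a|\hat Q(a)-Q^*(x,a)|$ is at most $2u(x)$.

We always have $e\le2$, so the same bound holds if $u(x)>1$. It follows that $\mathbb E[e\mid x]\le2u(x)+2/n\le3u(x)$.

**Error over an episode.** An MDP is a game in which the opponent has a single move. Against any move of the opponent, a maximin strategy of $\hat Q$ has expected $Q^*$-value at least
$$\Phi_x(\hat Q)-e\ge V^*(x)-2e.$$
Summing over the episode, the expected return is at least $V^*(x_1)-6\sum_h\mathbb E\,u(x_h)$. By (3) and Jensen's inequality, $\mathbb E\,u(x_h)\le u(x_1)$. This proves the bound, and the stated budget follows from $A\Gamma\le HC_{\rm cov}$. ∎

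### A.4 Proof of Theorem 3

**Termination.** With probability at least $11/12$, every call to `Estimate` satisfies Theorem 1. On this event, $V^*$ is never removed from $\mathcal F$. A failed check removes all functions on one side of the median, and hence at least half of $\mathcal F$. Since $|\mathcal V|<2^J$, one of the $J$ epochs returns a policy.

**Correctness.** Fix an epoch and put $\rho(x)=\max_aP_a|\hat V-V^*|(x)$. Greedy selection loses at most twice the largest error in the action values. The expected largest sampling error over the $A$ actions is at most $\sqrt{2\log(2A)/m}\le\varepsilon/(4H)$. The suboptimality of $\pi_{\hat V,m}$ is therefore at most
$$\frac\varepsilon2+2\sum_h\mathbb E\,\rho(x_h).$$
If this policy is not $\varepsilon$-optimal, some layer $h$ has $\mathbb E\,\rho(x_h)>\varepsilon/(4H)$.

Call a check $(z,\Delta)$ *revealing* if $|\hat V-V^*|(z)\ge\Delta$. A revealing check fails whenever its estimate is accurate. Let $\Delta_0\le\varepsilon/(8H)$ be the smallest scale in $\mathcal D'$. A successor with error $s\ge\Delta_0$ produces a revealing check with probability at least $s/2$.

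Considering the action that attains $\rho(x_h)$, each episode produces a revealing check with probability at least
$$\tfrac12\big(\mathbb E\,\rho(x_h)-\Delta_0\big)\ge\frac\varepsilon{16H}.$$
Thus the probability that some epoch has a policy that is not $\varepsilon$-optimal, yet has no revealing check, is at most $Je^{-N\varepsilon/(16H)}\le1/12$.

**Bound on the budget.** Steps 1 and 2 use $O(JNHAm)=\tilde O(H^4A\log|\mathcal V|/\varepsilon^3)$ queries. Let $Z$ be the sum of $\Gamma(z)/\Delta^2$ over all checks. By (3),
$$\mathbb EZ\le JNHA\,\Gamma\sum_{\Delta\in\mathcal D'}\frac1\Delta\le Z_0:=\frac{32JNH^2A\,\Gamma}{\varepsilon}.$$
With probability at least $11/12$, we have $Z\le12Z_0$. This also bounds each individual $\Gamma(z)/\Delta^2$, and so controls the logarithm in Theorem 1. The checks then cost $\tilde O(AH^2Z_0\log|\mathcal V|)$, which is the second term of the theorem. The three events hold together with probability at least $3/4$. ∎

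## B Proofs of lower bounds

### B.1 Proof of Theorem 4

At $x_1$, action 1 pays $1/2+4\varepsilon$ and enters a chain with no further reward. Every other action enters the same complete deterministic $A$-ary tree of depth $d$. Each action at a leaf pays a Bernoulli reward and joins the chain. All other rewards are zero.

In the reference instance, all Bernoulli means are $1/2$. Each alternative raises the mean of one of the $A^{d+1}$ leaf-action pairs to $1/2+8\varepsilon$. There are $A^d+1$ optimal value functions and at most $A^d+1$ states per layer, which gives the stated parameters.

The optimal values of the reference instance and any alternative differ by $4\varepsilon$. Action 1 is optimal only in the reference instance, and a wrong first action loses $4\varepsilon$. Either task therefore gives a test that uses at most $n$ queries and distinguishes the reference instance from every alternative, with both error probabilities at most $1/4$. By Pinsker's inequality, the corresponding Kullback–Leibler divergences are at least $1/2$.

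Under the reference instance, some pair is queried at most $n/A^{d+1}$ times in expectation. The divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+8\varepsilon)$ is at most $192\varepsilon^2$. The chain rule gives $192\varepsilon^2n/A^{d+1}\ge1/2$. ∎

### B.2 Proof of Theorem 5

**Proof roadmap.** We define a random instance and couple it with a model in which hidden states never repeat. We show that training rarely reaches any given decision state, and then bound the loss at deployment. Hiding latent states behind many observations follows the combination locks of Krishnamurthy et al. (2016).

**Reference class of environments.** Put $\lambda=10\varepsilon$ and $\gamma=2D\lambda$. Our assumptions give $\gamma\le1/4$ and $4\lambda\le1/2$.

Layers $2,\dots,D+1$ form the *corridor*, and the next $k$ layers form the *tunnel*. In each of these layers, a state is a pair consisting of a type $\theta\in\{0,\dots,S\}$ and an index in $\{1,\dots,M\}$. The integer $M$ is chosen below. The learner sees only a label, assigned by an independent uniformly random bijection in each layer. Every transition into these layers draws the index uniformly.

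The remaining dynamics are as follows.

- From $x_1$, every action produces type 0 with probability $1-4\lambda$, and each other type with probability $4\lambda/S$.
- Each corridor state has an independent, uniformly chosen action, called its *key*. The key preserves the type and pays $\mathrm{Ber}(1/2+\gamma)/(2D)$. Any other action sets the type to 0 and pays $\mathrm{Ber}(1/2)/(2D)$.
- In the tunnel, all actions preserve the type. The tunnel ends at a state $y_\theta$ in layer $D+k+2$, which reveals the type.
- From $y_0$, a deterministic chain leads to reward $1/2$ in layer $H$.
- From $y_i$ with $i\ge1$, action 1 enters one deterministic chain and all other actions enter a second one. An independent uniform bit $\sigma_i$ determines which of the two pays $1/2$ in layer $H$.

All unspecified rewards are zero. We have $V^*(y_\theta)=1/2$ for every $\theta$, so $V^*$ is constant on each layer up to $D+k+2$. It therefore depends only on $\sigma$, which gives a class of size $2^S$. In every layer, $\sum_zp(z\mid x_1)\le1+8\lambda\le2$, so $C_{\rm cov}\le2A$.

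**Removing repetitions.** Suppose that $n<n_0:=cAS/(D^2\varepsilon^3)$. We stop the learner after $n$ queries, giving it a default policy if necessary. Consider training followed by one deployed episode. This involves at most $n_1=n_0+H(m+1)$ transitions.

The probability that two of them draw the same index is at most $n_1^2/M$. Reveal labels and keys only when they are needed. Until an index repeats, each transition into the corridor or tunnel creates a new state with a uniformly chosen unused label and, in the corridor, a fresh key.

The *ideal model* is the experiment in which this always happens. Taking $M\ge100n_1^2/\lambda$, we can couple the two experiments so that they differ with probability at most $\lambda/100$. The next two steps take place in the ideal model.

**What training discovers.** Let $I$ be the set of $i\ge1$ such that $y_i$ is seen during training. We prove that
$$\mathbb P(i\in I)\le\frac{8\lambda}S\cdot\frac{1409\,\gamma^2n}A.\tag{10}$$

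Each query at $x_1$ starts a tree of explored states. A *crossing* is a sequence of $D$ queries through the corridor, each made at the state returned by the previous one. A tree is *open* if it has a crossing that uses only keys.

Fix $i$, and modify the simulator so that it returns $y_0$ in place of $y_i$. The original and modified runs agree until $y_i$ first appears. Hence $i\in I$ implies that the modified run opens a tree of initial type $i$.

Call a tree *quiet* if its initial type is 0 or $i$. Condition on $\sigma$, the randomness of the learner and of the labels, which trees are quiet, and all randomness in the other trees. The modified run is then determined by the rewards in quiet trees. Independently of that run and of the keys, each quiet tree has initial type $i$ with probability at most $8\lambda/S$. It remains to show that the expected number of open quiet trees is at most $1409\gamma^2n/A$.

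For a corridor state $z$ in a quiet tree and an action $a$, let $\Lambda(z,a)$ be the product of $1+2\gamma\xi$ over the queries at $(z,a)$. Here $\xi=1$ for a positive reward and $\xi=-1$ otherwise. Given the history, the keys are independent, and the key of $z$ equals $a$ with probability proportional to $\Lambda(z,a)$.

Say that $(z,a)$ has *moved* once $\Lambda(z,a)$ has left $[3/4,4/3]$. Let $K$ be the final number of moved pairs. The conditional mean of $\xi$ lies in $[0,2\gamma]$, so a query at an unmoved pair increases $(\Lambda-1)^2$ in expectation by
$$4\gamma\Lambda(\Lambda-1)\,\mathbb E\xi+4\gamma^2\Lambda^2\le11\gamma^2.$$
Freeze $(\Lambda-1)^2$ when the pair moves, at which time it is at least $1/16$. Summing over pairs gives
$$\mathbb EK\le176\gamma^2n.$$

Call $z$ *exposed* if its key has moved or at least $A/2$ of its actions have moved. At most $2K/A$ states are exposed for the second reason.

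Suppose that an action moves while fewer than $A/2$ actions at its state have moved. Just before that query, its posterior probability of being the key is at most
$$\frac{4/3}{(A/2)(3/4)}=\frac{32}{9A}.$$
The query multiplies this probability by at most $1+2\gamma\le3/2$, so just afterwards it is at most $6/A$. Summing over such moves, the expected number that involve a key is at most $6\,\mathbb EK/A$. The expected number of exposed states is thus at most $8\,\mathbb EK/A\le1408\gamma^2n/A$.

An open quiet tree with no exposed state has a crossing of keys that uses only unmoved actions, at states with at least two unmoved actions. Any such action has posterior probability at most
$$\frac{4/3}{4/3+3/4}<\frac23$$
of being the key. The history determines which crossings use only such actions, and there are at most $n$ crossings. By posterior independence, the expected number of them that use only keys is at most $n(2/3)^D\le n\gamma^2/A$. Adding the two contributions proves (10).

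Since $\lambda\gamma^2=4000D^2\varepsilon^3$, a sufficiently small $c$ ensures that $\mathbb E|I|\le S/20$.

**Loss at deployment.** Let $F$ be the event that the deployed episode uses only keys in the corridor, and let $\theta$ be its initial type. While acting in the corridor, a policy of depth $k$ cannot query the last tunnel layer. Nothing it observes there depends on $\theta$, so $(F,I)$ is independent of $\theta$.

On the event $F\cap\{\theta=i\}\cap\{i\notin I\}$, the episode reaches $y_i$. Training has not seen the chains of $y_i$, and the deployed policy cannot yet query layer $H$. Neither this event nor the choice made on it at $y_i$ depends on $\sigma_i$. The choice is therefore wrong with conditional probability $1/2$.

Define
$$Y=\lambda\mathbf 1_{F^c}+\tfrac12\mathbf 1\{\text{the episode enters a chain that pays nothing}\}\in[0,1].$$
In the ideal model,
$$\mathbb EY\ge\lambda\,\mathbb P(F^c)+\frac14\cdot\frac{4\lambda}S\,\mathbb E\big[\mathbf 1_F(S-|I|)\big]\ge\lambda\Big(1-\frac{\mathbb E|I|}S\Big)\ge0.95\lambda.$$
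By the coupling, $\mathbb EY\ge0.94\lambda$ in the actual model.

**Conclusion.** Let $R$ be the conditional expectation of $Y$ given the instance and the returned policy. A corridor action other than the key loses $\lambda$, and a wrong chain loses $1/2$. Hence $R$ is at most the suboptimality of the policy. Also $R\le\lambda+\frac12\cdot4\lambda=3\lambda$.

If the policy were $\varepsilon$-optimal with probability at least $3/4$ on every instance, we would have
$$\mathbb EY=\mathbb ER\le\varepsilon+\tfrac34\lambda=0.85\lambda.$$
This is a contradiction, so $n\ge n_0$. ∎
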